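# Randomized Implicit Updates Track Drifting Distributions Optimally Without Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit online learning with kernels (ILK) was observed to follow changing data better than its explicit counterpart, although the bounds proved for the two were alike. We show that a separation appears when one measures the risk of the current hypothesis. Our algorithm, RILK, is the exact implicit update with exponentially distributed learning rates. Suppose that losses are convex and Lipschitz on a bounded domain, and that examples are independent with a distribution that moves by at most $\Delta$ in total variation per round. After a burn-in, suitably tuned RILK has excess risk $O((\Delta\ln(2/\delta))^{1/3})$ in any given round with probability $1-\delta$. This is minimax optimal in both $\Delta$ and $\delta$. Explicit updates with worst-case subgradients lose a factor $\ln^{1/3}(1/\Delta)$ in expectation in infinitely many rounds, for every data-independent sequence of learning rates, even a random one. For i.i.d. data we also obtain horizon-free, high-probability last-iterate bounds with no $\ln T$ factor.

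## 1 Introduction

An online kernel learner keeps a hypothesis $f_t$ in a closed convex subset $\mathcal K$ of a reproducing kernel Hilbert space $\mathcal H$. On the example $z_t=(\boldsymbol x_t,y_t)$ it incurs a convex instantaneous risk $R(z_t,f_t)$, and it then revises the hypothesis. The *implicit* update [3] is

$$f_{t+1}=\operatorname*{argmin}_{f\in\mathcal K}\ \tfrac12\|f-f_t\|^2+\eta_tR(z_t,f). \tag{1}$$

Linearizing the risk at $f_t$ gives the *explicit* update

$$f_{t+1}=\Pi_{\mathcal K}\big(f_t-\eta_t\,\partial_fR(z_t,f_t)\big), \tag{2}$$

where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Update (2) underlies NORMA [2].

Cheng et al. [1] solved (1) in an RKHS for several losses. Their algorithm, ILK, beat NORMA on non-stationary data, yet their bounds resembled those of [2]. Later work found that implicit updates tolerate badly chosen learning rates [6] and benefit when consecutive loss functions are nearly equal [5]. Their worst-case regret has the same order as that of explicit updates [4].

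Regret describes an average over rounds, whereas a tracking system must act on its current hypothesis. Here explicit updates have a known weakness. On stationary problems, their last iterate loses a factor $\ln T$ under the usual schedules [7, 8]. A schedule designed for one known horizon removes the factor [9]. Without the horizon, the best rate for a deterministic schedule is $\sqrt{\ln T/T}$ in the convex case [10] and $\ln T/T$ in the strongly convex case [11]. The last-iterate bound for (1) in [12] also carries a logarithm.

In this paper we prove that randomized implicit updates avoid this loss for Lipschitz risks, with high probability and under arbitrary drift in total variation (Theorem 2). The resulting tracking rate is the best possible for any learner (Proposition 10). No data-independent learning rates let (2) guarantee it in all late rounds (Theorem 11). Window-based learners have long been known to attain rates of order $\Delta^{1/3}$ [14]. Our result is that the unaveraged implicit iterate does so, with no window or restart.

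## 2 Implicit Updates with Random Learning Rates

Throughout, $\mathcal H$ is separable and $\mathcal K$ has diameter at most $D<\infty$. Each $R(z,\cdot)$ is convex and $G$-Lipschitz on $\mathcal K$, and $R(\cdot,f)$ is integrable under the data distributions. No smoothness is assumed.

**Regularized Risk** In [1], $R(z,f)=\frac\lambda2\|f\|^2+C\,L(z,f)$. Let $L(z,\cdot)$ be $X$-Lipschitz, as the hinge, graph-structured and logistic losses are for bounded kernels. The unconstrained update satisfies

$$f_{t+1}=\frac{f_t-\eta_tC\,\partial_fL(z_t,f_{t+1})}{1+\eta_t\lambda},$$

so it preserves the ball of radius $CX/\lambda$. We may take this ball as $\mathcal K$, with $G=2CX$.

**Norm Constraint** One may instead take $R=L$ and let $\mathcal K$ be a ball. The Lagrange multiplier of the constraint then plays the role of $\lambda$.

### 2.1 The RILK Algorithm

RILK (randomized ILK) with base rate $\eta$ performs (1) with

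$$\eta_t=\eta W_t,$$

where each $W_t$ is a fresh exponential variable with mean one. This adds only one random draw per round. For the regularized binary hinge loss with margin $\rho$, for instance, put $\tau_t=\eta_t\lambda/(1+\eta_t\lambda)$. As in [1], the old kernel coefficients are multiplied by $1-\tau_t$, and the new one is

$$\alpha_t=y_t\min\left\{(1-\tau_t)\eta_tC,\ \frac{(\rho-(1-\tau_t)y_tf_t(\boldsymbol x_t))_+}{k(\boldsymbol x_t,\boldsymbol x_t)}\right\}.$$

We require the exact minimizer in (1). For the graph-structured loss this means solving a quadratic program. The single runner-up formula of [1] is not exact in general.

## 3 Theoretical Analysis

We state the main theorem and its consequences first. Its proof occupies Sections 3.3 to 3.5.

### 3.1 Tracking Bound

**Definition 1** *Let the examples $z_t\sim P_t$ be independent. Put $R_t(f)=\mathbb E R(z_t,f)$ and $\mathcal E_t(f)=R_t(f)-\min_{\mathcal K}R_t$. With $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, the* drift *over the $n$ rounds before $T$ is*

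$$V_{T,n}=\sum_{t=T-n}^{T-1}\mathrm{TV}(P_t,P_{t+1}).$$

*The sequence is* $\Delta$-drifting *if $\mathrm{TV}(P_t,P_{t+1})\le\Delta$ for all $t$.*

**Theorem 2** *There is an absolute constant $c\ge e$ with the following property. Let $1\le n<T$ and $\delta\in(0,1)$, and let RILK use base rate $\eta$ in rounds $T-n,\dots,T-1$. Let $g\in\mathcal K$ be determined by the history before round $T-n$. Conditionally on that history, with probability at least $1-\delta$,*

$$\mathcal E_T(f_T)\le 2\,\mathcal E_T(g)+\frac{4\|f_{T-n}-g\|^2}{\eta n}+8GD\,V_{T,n}+36\,\eta G^2\ln\frac c\delta .$$

The window length $n$ is not an input of the algorithm, and the drift may be distributed arbitrarily within the window.

**Corollary 3** *Let the sequence be $\Delta$-drifting with $0<\Delta\le1$. Put $\iota=\ln(c/\delta)$, $n=\lceil(\iota/\Delta^2)^{1/3}\rceil$ and $\eta=D/(G\sqrt{n\iota})$. For each $T>n$, with probability at least $1-\delta$,*

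$$\mathcal E_T(f_T)\le56\,GD\,(\Delta\iota)^{1/3}.$$

*If $n$ and $\eta$ are chosen with $\iota=1$ instead, then $\mathbb E\,\mathcal E_T(f_T)=O(GD\Delta^{1/3})$ for every $T>n$.*

*Proof.* Let $g$ minimize $R_T$. Theorem 2 gives the bound $40GD\sqrt{\iota/n}+8GDn\Delta$, which yields the first claim. For the second, integrate the tail bound of Theorem 2. ∎

Only the last $n$ rounds need to obey the drift condition. The guarantee is therefore restored $n$ rounds after any abrupt change.

### 3.2 Convergence Analysis

**Corollary 4** *Let the examples be i.i.d., with excess risk $\mathcal E$. Use base rate $\eta^{(j)}$ in rounds $2^j\le t<2^{j+1}$. For each $T\ge2$, with probability at least $1-\delta$:*

*(a) If $\eta^{(j)}=2^{-j/2}D/G$, then $\mathcal E(f_T)=O\big(GD\ln(c/\delta)/\sqrt T\big)$.*

*(b) If the expected risk is $\lambda$-strongly convex and $\eta^{(j)}=32/(\lambda2^j)$, then $\mathcal E(f_T)=O\big(G^2\ln(c/\delta)/(\lambda T)\big)$.*

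*Proof.* Let $2^J\le T<2^{J+1}$ and $e_j=\mathcal E(f_{2^j})$. Theorem 2 with $g=f_{2^J}$ gives

$$\mathcal E(f_T)\le2e_J+36\eta^{(J)}G^2\ln(2c/\delta)$$

with probability $1-\delta/2$. For (a), bound $e_J$ by applying the theorem to the preceding epoch, with $g$ a minimizer.

For (b), the minimizer $g$ satisfies $\|f_{2^j}-g\|^2\le2e_j/\lambda$. Hence $e_0\le2G^2/\lambda$, and with probability $1-\delta_j$,

$$e_{j+1}\le e_j/4+36\eta^{(j)}G^2\ln(c/\delta_j).$$

Take $\delta_j=2^{j-J-1}\delta$ for $j<J$ and unroll the recursion. ∎

Part (b) covers the regularized risk of [1], where the generalization bound has order $T^{-1/2}$ and concerns the averaged hypothesis. By [10, 11], no deterministic horizon-free schedule gives (2) either rate.

The exponential tail also lets us treat dependent data.

**Corollary 5** *Suppose $z_t$ is drawn from a law $Q_t$ that may depend on the entire past, including the learner's hypotheses. For any fixed law $P$ with excess risk $\mathcal E_P$, and any $1\le n<T$, RILK with base rate $\eta$ satisfies*

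$$\mathbb E\,\mathcal E_P(f_T)\le\frac{4D^2}{\eta n}+72\eta G^2\Big(\ln(2\sqrt c)+\sum_{t=T-n}^{T-1}\mathbb E\,\mathrm{KL}(Q_t\|P)\Big).$$

*Proof.* Condition on the history before round $T-n$, and put $Z=(\mathcal E_P(f_T)-4D^2/(\eta n))/(72\eta G^2)$. Under i.i.d. sampling from $P$, Theorem 2 gives $\Pr(Z>r)\le ce^{-2r}$, so $\mathbb Ee^Z\le2\sqrt c$. Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb Q}Z\le\ln\mathbb E_{\mathbb P}e^Z+\mathrm{KL}(\mathbb Q\|\mathbb P)$ to the joint laws of examples and weights, and use the chain rule. ∎

### 3.3 Comparing Two Implicit Learners

Dividing hypotheses by $\eta G$ and risks by $\eta G^2$, we may assume $\eta=G=1$. Condition on the history before the window, and renumber rounds $T-n,\dots,T$ as $1,\dots,n+1$. In the rest of Section 3, $f_t$ is the hypothesis *after* $t$ updates. Thus $f_0$ is fixed and we study $f_n$. Update $n+1$ is used only in the analysis.

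We may assume

$$n+1\le D^2. \tag{3}$$

Indeed, if $D\le2$ the excess risk is at most $2$. If $D>2$ and (3) fails, use only the last $\lfloor D^2\rfloor-1\ge D^2/2$ rounds and let $g$ be a minimizer. The drift does not increase, and the distance term is at most $8$, which can be absorbed into $c$.

Let $f^*$ minimize $R_{n+1}$, and let $V$ be any upper bound on the drift. Put

$$\ell_t(f)=R(z_t,f)-R(z_t,f^*),\qquad F_t=\mathbb E\ell_t,\qquad F=F_{n+1},\qquad\varepsilon=2DV.$$

Then $F\ge0$ is the excess risk of interest, $|\ell_t|\le D$, and

$$|F_t(f)-F_t(g)-F(f)+F(g)|\le2V\|f-g\|\le\varepsilon. \tag{4}$$

Taking $g=f^*$ gives $|F_t-F|\le\varepsilon$.

Let $f^+$ be the implicit update of $f$ with loss $\ell$ and weight $w$. Define its *cost* by

$$M=\ell(f^+)+\frac{\|f^+-f\|^2}{2w},$$

with $M=\ell(f)$ when $w=0$. The optimality condition for (1) is

$$\langle f-f^+,g-f^+\rangle\le w\,(\ell(g)-\ell(f^+))\qquad(g\in\mathcal K). \tag{5}$$

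Taking $g=f$ gives $\|f^+-f\|\le w$. We also have $\ell(f^+)\le M\le\ell(f)$ and, by the Lipschitz property, $M\ge\ell(f)-w/2$.

**Lemma 6** *Update $f$ with weight $w$ and $g$ with weight $w'$ on the same loss, at costs $M$ and $M'$. Then*

$$\|f^+-g^+\|^2+2(w-w')(M-M')\le\|f-g\|^2.$$

*Proof.* Put $u=f-f^+$ and $v=g-g^+$. Adding two instances of (5) gives

$$\langle u-v,f^+-g^+\rangle\ge(w-w')(\ell(f^+)-\ell(g^+)).$$

For positive weights,

$$\|u-v\|^2-(w-w')\Big(\frac{\|u\|^2}w-\frac{\|v\|^2}{w'}\Big)=ww'\Big\|\frac uw-\frac v{w'}\Big\|^2\ge0 .$$

If a weight is zero, the corresponding vector vanishes and the left side is zero, reading $0/0$ as $0$. Now expand $\|f-g\|^2=\|(f^+-g^+)+(u-v)\|^2$. ∎

Two cases are familiar. With $w=w'$, the update is nonexpansive. With $w'=0$, the lemma is the usual regret inequality. Since $\mathbb EW=1$ and $\mathbb EW^2=2$, that case shows that one RILK step on $P_t$ satisfies

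$$\tfrac12\mathbb E\|f^+-g\|^2\le\tfrac12\|f-g\|^2-(F_t(f)-F_t(g))+1. \tag{6}$$

The general case says that raising all weights by a common amount never increases the total cost, on any sequence of examples.

### 3.4 Removing One Round

Subtracting the smallest of several exponential weights from all of them switches one round off and leaves the other weights exponential. This lets us couple runs of lengths $n+1$ and $n$ closely.

A *run on* a list of laws draws one independent example from each law, with independent exponential weights. For a list $\pi$, let $\pi^i$ be the list with entry $i$ removed.

**Lemma 7** *Let $\pi=(P_1,\dots,P_{n+1})$. The run on $\pi$ from $f_0$ can be coupled with a hypothesis $f'$ and a variable $m$ so that:*

*(a) $f'$ is distributed as the end of a run from $f_0$ on $\pi^I$, with $I$ uniform.*

*(b) $m$ is exponential with mean $1/(n+1)$ and is independent of $f'$.*

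*(c) $\mathbb E\big[\|f_{n+1}-f'\|^2/(2m)\big]\le F(f_0)+\frac32+4\varepsilon+2\varepsilon^2$.*

*Proof.* Consider any suffix $\sigma$ of $\pi$, and number its rounds $1,\dots,k$. Let $S(f,w)$ be the total cost from starting point $f$ with weight vector $w$, and let $N_\sigma(f)=\mathbb ES(f,W)$. Define $N$ in the same way for other lists. Put

$$m=\min_tW_t,\qquad I=\operatorname*{argmin}_tW_t,\qquad W'_t=W_t-m.$$

By memorylessness, $m$ is exponential with mean $1/k$ and independent of $(I,W')$. The index $I$ is uniform. Given $I$, the entries $W'_t$ with $t\ne I$ are independent exponentials with mean one.

Run the weights $W$ and $W'$ from $f$ on the same examples, and call the endpoints $f_k$ and $f'$. For $\sigma=\pi$ this gives (a) and (b). Summing Lemma 6 over the rounds yields

$$\mathbb E\frac{\|f_k-f'\|^2}{2m}\le\gamma_\sigma(f):=\mathbb E[S(f,W')-S(f,W)].$$

We prove two statements together, by induction on $k$. The first is that $N_\sigma$ is $\Lambda$-Lipschitz, where $\Lambda=2D(1+\varepsilon)$. The second is that for all $f,g\in\mathcal K$,

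$$\gamma_\sigma(f)\le F(g)+\frac{\|f-g\|^2}{2k}+\frac32+4\varepsilon+2\varepsilon^2. \tag{7}$$

Part (c) is the case $f=g=f_0$. The induction starts with the empty suffix, for which $N=0$.

*Proof of (7).* Conditioning on $I$, and writing $M_k$ for the cost of round $k$, we have

$$\gamma_\sigma(f)=\frac1k\sum_{i=1}^k\big(N_{\sigma^i}(f)-N_{\sigma^k}(f)\big)+\frac1k\sum_{i=1}^k\mathbb EF_i(f_{i-1})-\mathbb EM_k. \tag{8}$$

By (6) and (4), the middle term is at most $F(g)+\varepsilon+\|f-g\|^2/(2k)+1$. The last law of $\sigma$ has risk $F\ge0$, so $\mathbb EM_k\ge-1/2$.

The lists $\sigma^i$ and $\sigma^{i+1}$ differ only in position $i$, which is followed by a shorter suffix $\sigma'$. Condition on the hypothesis $h$ before that position and on its weight $w$. The expected remaining cost, minus $N_{\sigma'}(h)$, is the expectation over the example of

$$M+N_{\sigma'}(h^+)-N_{\sigma'}(h).$$

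By induction, this quantity has absolute value at most $D+\Lambda w$. Therefore

$$|N_{\sigma^i}(f)-N_{\sigma^{i+1}}(f)|\le2(D+\Lambda)\,\mathrm{TV}(P_i,P_{i+1}).$$

The first term of (8) is thus at most $2V(D+\Lambda)=3\varepsilon+2\varepsilon^2$. This proves (7).

*Proof of the Lipschitz bound.* Put $\bar\gamma=\sup_f\gamma_\sigma(f)$. By (7) with $g=f^*$, and by (3),

$$2k\bar\gamma\le D^2(4+8\varepsilon+4\varepsilon^2)=\Lambda^2.$$

For $r\ge0$ let $q(r)=\mathbb E[S(f,W')-S(f,W'+r)]$, where $r$ is added to every weight. Lemma 6 gives $q\ge0$, and $\mathbb Eq(m)=\gamma_\sigma(f)$. For $s>0$, the density of $m+s$ is at most $e^{ks}$ times that of $m$. Hence

$$N_\sigma(f)-\mathbb ES(f,W+s)=\mathbb Eq(m+s)-\mathbb Eq(m)\le(e^{ks}-1)\bar\gamma.$$

Lemma 6 also gives $S(f,W+s)\le S(g,W)+\|f-g\|^2/(2s)$. Consequently,

$$N_\sigma(f)-N_\sigma(g)\le(e^{ks}-1)\bar\gamma+\frac{\|f-g\|^2}{2s}.$$

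Divide the segment from $f$ to $g$ into $j$ equal pieces, apply this bound to each with $s=r/j$, and let $j\to\infty$. The result is

$$N_\sigma(f)-N_\sigma(g)\le kr\bar\gamma+\frac{\|f-g\|^2}{2r}.$$

Optimizing over $r$ gives the Lipschitz constant $\sqrt{2k\bar\gamma}\le\Lambda$. ∎

### 3.5 From the Coupling to Exponential Tails

We next show that a good hypothesis is unlikely to become bad. Below, $c_1,c_2,\dots$ are absolute constants.

**Lemma 8** *If $a\ge\max\{F(f_0),2\varepsilon\}$, then $\mathbb E\exp\big((F(f_n)-2a)/20\big)\le c_1$.*

*Proof.* The case $n=0$ is immediate. For $s\ge0$ and $0<\theta\le1/8$, define

$$\zeta(f)=(F(f)-a)_+,\qquad d_s(f)=\operatorname{dist}\big(f,\{g\in\mathcal K:F(g)\le a+s\}\big),$$

$$\Psi_\theta(f)=\frac12\int_0^\infty e^{\theta s}d_s(f)^2\,ds.$$

The function $d_s$ is $1$-Lipschitz, is at least $(\zeta-s)_+$, and vanishes when $s\ge\zeta$. All these quantities are bounded on $\mathcal K$, and $\Psi_\theta(f_0)=0$.

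*Step 1: the potential falls quickly when the risk is high.* Take one step from $f$ on any $P_t$, and write $\zeta=\zeta(f)$.

Suppose $s<\zeta$. Moving from $f$ toward $f^*$ shows that $d_s(f)\le D(\zeta-s)/F(f)$. Since $F(f)\ge2\varepsilon$, it follows that $2Vd_s(f)\le(\zeta-s)/2$. By (4), the nearest point $g$ of the level set satisfies $F_t(f)-F_t(g)\ge(\zeta-s)/2$. We apply (6) with this $g$.

Suppose $s\ge\zeta$. Every point of $\mathcal K$ within distance $s-\zeta$ of $f$ lies in the level set. Hence $d_s(f^+)\le(W-(s-\zeta))_+$, and the right side has second moment $2e^{-(s-\zeta)}$.

In both cases,

$$\tfrac12\mathbb Ed_s(f^+)^2\le\tfrac12d_s(f)^2-\tfrac12(\zeta-s)_++e^{-(s-\zeta)_+}.$$

We integrate against $e^{\theta s}\,ds$, using

$$\int_0^\infty e^{\theta s}(\zeta-s)_+\,ds=\frac{e^{\theta\zeta}-1-\theta\zeta}{\theta^2}\ge\frac{e^{\theta\zeta}-2}{2\theta^2} \tag{9}$$

and

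$$\int_0^\infty e^{\theta s-(s-\zeta)_+}\,ds\le\frac{e^{\theta\zeta}}{\theta(1-\theta)}\le\frac{e^{\theta\zeta}}{7\theta^2}.$$

This gives

$$\mathbb E\Psi_\theta(f^+)\le\Psi_\theta(f)+\frac{5-e^{\theta\zeta(f)}}{10\theta^2}. \tag{10}$$

*Step 2: the slope of the potential is moderate.* Put $\Psi=\Psi_{1/20}$ and $\Phi(f)=\int_0^\infty e^{s/20}d_s(f)\,ds$. Since each $d_s$ is $1$-Lipschitz,

$$\Psi(f)-\Psi(g)\le\Phi(f)\|f-g\|. \tag{11}$$

Cauchy–Schwarz gives $\Phi^2\le80\Psi_{1/8}$. By (10), each step increases $\mathbb E\Psi_{1/8}$ by at most $32$. Thus the end $h$ of any run from $f_0$ with at most $n$ steps, on laws taken from $\pi$, satisfies

$$\mathbb E\Phi(h)^2\le2560\,n. \tag{12}$$

If $\|g-h\|\le w$, then $d_s(g)\le d_s(h)+w\mathbf 1\{s<\zeta(h)+w\}$. Moreover, (9) gives $e^{\zeta(h)/20}\le2+\Phi(h)/200$. Together these imply

$$\Phi(g)\le\Phi(h)+we^{w/20}\big(40+\Phi(h)/10\big). \tag{13}$$

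*Step 3: the expected potential cannot fall quickly at time $n$.* Let $g$ and $g'$ be the ends of runs on $\pi^{i+1}$ and $\pi^i$. Couple them to share all weights and all examples outside position $i$. Let their examples in that position disagree with probability $\mathrm{TV}(P_i,P_{i+1})$.

Let $W$ be the weight in position $i$, and let $h$ be the endpoint when that position is skipped. By nonexpansiveness, $g$ and $g'$ are both within $W$ of $h$. The disagreement event, $W$ and $h$ are independent, and $g=g'$ outside that event. Hence (11), (13) and (12) give

$$\mathbb E\Psi(g)-\mathbb E\Psi(g')\le c_2\sqrt n\,\mathrm{TV}(P_i,P_{i+1}).$$

The hypothesis $f_n$ is the end of a run on $\pi^{n+1}$. Summing over consecutive indices and using (3), we find that the hypothesis $f'$ of Lemma 7 satisfies

$$\mathbb E\Psi(f_n)-\mathbb E\Psi(f')\le c_2\sqrt n\,V\le c_2\varepsilon.$$

The bound in Lemma 7(c) is at most $(a+2)^2$. By (11), Cauchy–Schwarz, Lemma 7(b) and (12),

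$$\mathbb E\Psi(f')-\mathbb E\Psi(f_{n+1})\le\sqrt{\mathbb E[2m\,\Phi(f')^2]}\,\sqrt{\mathbb E\frac{\|f_{n+1}-f'\|^2}{2m}}\le\sqrt{5120}\,(a+2).$$

Adding the last two bounds and applying (10) to update $n+1$, we obtain

$$40\big(\mathbb Ee^{\zeta(f_n)/20}-5\big)\le\mathbb E\Psi(f_n)-\mathbb E\Psi(f_{n+1})\le c_3(1+a).$$

The lemma follows because $F-2a\le\zeta-a$ and $(1+a)e^{-a/20}$ is bounded. ∎

It remains to show that a good hypothesis is reached at some point.

**Lemma 9** *For $g\in\mathcal K$ and $\beta>0$, the probability that $F(f_t)>F(g)+\varepsilon+1+\beta$ for all $0\le t\le n$ is at most $\exp\big(\|f_0-g\|^2/(4n)-\beta/8\big)$.*

*Proof.* Put $r_t=\|f_t-g\|$. The event requires $r_0>\beta$, so the claim is trivial when $\beta>2n$. Otherwise let $\kappa=\sqrt{\beta/(8n)}\le1/2$. Stop as soon as the stated inequality fails, or $r_t>2\kappa n$, or $t=n$.

Before stopping, (4) and (6) give $\mathbb E_tr_{t+1}^2\le r_t^2-2\beta$, where $\mathbb E_t$ conditions on the past. Thus $\mathbb E_t(r_{t+1}-r_t)\le-\beta/r_t\le-4\kappa$. Since $|r_{t+1}-r_t|\le W_{t+1}$,

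$$\mathbb E_te^{\kappa(r_{t+1}-r_t)}\le1-4\kappa^2+\frac{\kappa^2}{1-\kappa}\le e^{-2\kappa^2}.$$

The stopped process $\exp(\kappa r_t+2\kappa^2t)$ is therefore a supermartingale. On the event in question, its final value is at least $e^{2\kappa^2n}$. Markov's inequality bounds the probability by $e^{\kappa r_0-2\kappa^2n}\le e^{r_0^2/(4n)-\kappa^2n}$. ∎

*Proof of Theorem 2.* Put

$$\beta=\frac{2\|f_0-g\|^2}n+8\ln\frac2\delta,\qquad a=F(g)+2\varepsilon+1+\beta.$$

By Lemma 9, with probability at least $1-\delta/2$ there is a first time $\nu\le n$ with $F(f_\nu)\le a$. Condition on the history up to $\nu$ and apply Lemma 8 to the remaining rounds. By Markov's inequality, except with a further probability $\delta/2$,

$$F(f_n)\le2a+20\ln\frac{2c_1}\delta\le2F(g)+\frac{4\|f_0-g\|^2}n+8DV+36\ln\frac c\delta .$$

Undoing the scaling completes the proof. ∎

## 4 Comparison with Explicit Updates

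Let $\mathcal K=\{f\in\ell^2:f\ge0,\ \|f\|\le1\}$ and $G=D=\sqrt2$. Write $f^{(j)}$ for coordinates and $\mathbf e_j$ for basis vectors.

For a round $T$ and $\mu\le1/2$, define two *ramp environments*. In both, $z\in\{\pm1\}$ and $R(z,f)=zf^{(1)}$. The means are $\mathbb Ez_t=\pm\mu_t$, where $\mu_t=(\mu-2\Delta(T-t))_+$ for $t\le T$. Both environments are $\Delta$-drifting, and their excess risks at time $T$ are $\mu f^{(1)}$ and $\mu(1-f^{(1)})$. Their laws in round $t$ have total variation distance $\mu_t$ and KL divergence at most $3\mu_t^2$.

A standard two-point argument shows that Corollary 3 is optimal.

**Proposition 10** *Let $\delta<1/4$ and $\mu=\min\{\frac12,(2\Delta\ln\frac1{4\delta})^{1/3}\}$. For every learner and every $T$, one of the ramp environments forces $\mathcal E_T(f_T)\ge\mu/2$ with probability at least $\delta$.*

*Proof.* The total divergence before round $T$ is at most $3\sum_{t<T}\mu_t^2\le\mu^3/(2\Delta)\le\ln\frac1{4\delta}$. Apply the Bretagnolle–Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ to $A=\{f_T^{(1)}\ge1/2\}$. ∎

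**Theorem 11** *Let $\Delta$ be below a suitable absolute constant. Run (2) from $f_1=0$ with any nonnegative, possibly random, sequence $(\eta_t)$ that is independent of the environment and the data. For infinitely many $T$, there are a $\Delta$-drifting environment and a valid choice of subgradients such that*

$$\mathbb E\,\mathcal E_T(f_T)>\xi:=\tfrac1{25}\big(\Delta\ln(1/\Delta)\big)^{1/3}.$$

*Proof.* Suppose instead that the expected excess risk is always at most $\xi$ for all large $T$. Put $\mu=4\xi$ and $m_t=\mathbb E\min\{\eta_t,\mu\}$.

*Tracking requires large rates.* In the ramp environments, the two expectations of $f_T^{(1)}$ must differ by at least $1/2$. The environments differ only in the last $n=\lceil\mu/(2\Delta)\rceil\le\mu/\Delta$ rounds. Condition on the rates and put

$$S=\mu\sum_{t=T-n}^{T-1}\min\{\eta_t,\mu\}.$$

Flipping $z_t$ changes $f_T^{(1)}$ by at most $2\eta_t$. Switching the laws of all rounds with $\eta_t\le\mu$ therefore changes the expectation by at most $2S$. At most $S/\mu^2$ rounds remain. By Pinsker's inequality, switching those changes it by at most $\sqrt{3S/2}$.

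Hence $\frac12\le2\,\mathbb ES+\sqrt{3\,\mathbb ES/2}$, which forces $\mathbb ES\ge1/20$. This holds for every late window, so

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}m_t\ge\frac1{20\mu n}\ge\frac\Delta{320\,\xi^2}. \tag{14}$$

*Very large rates are rare.* Use the fixed loss $|f^{(1)}|$. Return the subgradient $0$ before round $t$ and $-\mathbf e_1$ in round $t$. This shows that $\mathbb E\min\{\eta_t,1\}\le\xi$ for large $t$.

Let $N=\lfloor\Delta^{-1/6}\rfloor$, and let $A$ be the event that $\eta_{T-N},\dots,\eta_{T-1}$ are all at most $N^{-1/2}$. By Markov's inequality and a union bound, $\Pr(A^c)\le N^{3/2}\xi$.

*Recent steps accumulate.* We adapt the construction of Harvey et al. [8]. For $0\le k\le N$ put

$$h_k=-\mathbf e_k+\sum_{j=k+1}^N\frac{\mathbf e_j}{2j},\qquad\text{where }\mathbf e_0=0.$$

Use the fixed loss $R(f)=\max_k\langle h_k,f\rangle_+$, which is $\sqrt2$-Lipschitz and has minimum $0$. Return the subgradient $0$ before round $T-N$, and $h_k$ in round $T-k$. By induction, the hypothesis in round $T-k$ is nonnegative and supported on coordinates above $k$. So $h_k$ attains the maximum and is a valid subgradient.

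On $A$, the projection only clips negative coordinates. Hence

$$f_T^{(k)}\ge\eta_{T-k}-\frac1{2k}\sum_{i=1}^{k-1}\eta_{T-i},$$

and therefore

$$R(f_T)\ge\langle h_0,f_T\rangle\ge\sum_{k=1}^N\eta_{T-k}\Big(\frac1{2k}-\sum_{j>k}\frac1{4j^2}\Big)\ge\sum_{k=1}^N\frac{\eta_{T-k}}{4k}.$$

Since $R\ge0$ outside $A$ as well,

$$\xi\ge\sum_{k=1}^N\frac{m_{T-k}-\mu N^{3/2}\xi}{4k}.$$

For small $\Delta$, the subtracted terms total at most $\xi$. Average over $T$, and use (14) and $\sum_{k\le N}1/k\ge\frac16\ln(1/\Delta)$. This gives $\xi^3\ge\Delta\ln(1/\Delta)/15360$, which contradicts the definition of $\xi$ because $25^3=15625$. ∎

On the same class of problems, RILK has expected excess risk $O(\Delta^{1/3})$ in every round after its burn-in.

## 5 Outlook and Discussion

For convex Lipschitz risks on bounded domains, the current hypothesis of RILK is minimax optimal under drift, while data-independent tuning cannot make the explicit update so. The gap is logarithmic, and Theorem 11 lets the environment choose among subgradients, as the lower bounds in [8, 10] do. It is a worst-case separation, and we do not claim that it accounts for the size of the gains measured in [1].

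The closest last-iterate analyses of implicit updates are [12, 13], which use deterministic step sizes. Smooth interpolating losses are treated in [16, 17]. Cutler et al. [15] give high-probability tracking bounds for smooth, strongly convex problems.

Several ingredients have precedents. Exponential weights appear in the Bayesian bootstrap [18], and Zhang and Cutkosky [19] use exponentially scaled updates in nonconvex optimization. The integration over levels in Lemma 8 resembles Garsia's argument [20], and Lemma 9 is a drift argument in the style of Hajek [21]. The main steps here are the comparison of two moving learners, the coupling that deletes a round under drift, and the use of that coupling to bound the level-set potential at a prescribed time.

We leave open whether Theorem 2 holds with a constant deterministic learning rate, and whether it survives the buffer truncation used by SILK [1].

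### References

[1] L. Cheng, S. V. N. Vishwanathan, D. Schuurmans, S. Wang, and T. Caelli. Implicit online learning with kernels. *NIPS*, 2006.

[2] J. Kivinen, A. J. Smola, and R. C. Williamson. Online learning with kernels. *IEEE Transactions on Signal Processing*, 52(8), 2004.

[3] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1), 1997.

[4] B. Kulis and P. L. Bartlett. Implicit online learning. *ICML*, 2010.

[5] N. Campolongo and F. Orabona. Temporal variability in implicit online learning. *NeurIPS*, 2020.

[6] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 29(3), 2019.

[7] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

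[8] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[9] P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

[10] G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

[11] Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420.

[12] K. K. T. Vaidyan, M. P. Friedlander, and A. Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489.

[13] Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644.

[14] R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 138(2), 1997.

[15] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *Journal of Machine Learning Research*, 24, 2023.

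[16] A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.

[17] M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

[18] D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9(1), 1981.

[19] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

[20] A. M. Garsia. On a convex function inequality for martingales. *Annals of Probability*, 1(1), 1973.

[21] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3), 1982.
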